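# Optimal Path Recovery for Convex Clustering via Algorithmic Regularization, for Almost Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Weylandt, Nagorski and Allen approximates the convex clustering path by taking one ADMM step at each point of a geometric grid with ratio $1+h$. Their main theorem asserts Hausdorff convergence as $h\to0$, without a rate. We prove sharp rates for the Euclidean fusion penalty, arbitrary weights and almost every data set. If the exact path is a dendrogram, the error has exact order $h$, as if every problem on the grid had been solved exactly. This holds even though the ADMM can lose its linear convergence at fusions. If clusters split, the error is $O(\sqrt h)$, and this order is attained on a set of data of positive measure. An adaptive grid restores the error $O(h)$ at the same order of cost as one CARP run, and recovers the exact sequence of clusterings. We also identify the limit of the dual iterates and bound their error.

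*Keywords:* Convex Clustering, Algorithmic Regularization, ADMM, Dendrograms, Sweeping Process

## 1 Introduction

Convex clustering (Pelckmans et al. 2005; Hocking et al. 2011; Lindsten et al. 2011) produces a family of clusterings indexed by a regularization level $\lambda$. Drawing this family as a dendrogram requires solutions at very many levels. Weylandt et al. (2020) proposed CARP, which spends a single iteration of the ADMM of Chi and Lange (2015) on each level. Their Theorem 1 states that the primal and dual iterates converge to the exact paths in the Hausdorff metric as the grid is refined.

We ask how much accuracy is lost by taking only one step. The standard argument for a small loss needs the ADMM to contract at a rate independent of $\lambda$. For the Euclidean penalty there is no such rate in general. In dimension two or more, contraction fails whenever two clusters joined by at least two edges merge, so the difficulty arises on ordinary data.

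We show that for almost every data set, fusions nevertheless cost only a constant factor. Splits can cost a square root, and an adaptive grid removes that loss. None of the exponents depends on the sample size, the dimension or the weight graph.

Section 2 describes the exact path. Section 3 states the rates for CARP and reviews related work. Section 4 treats adaptive grids and dendrograms, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Convex Clustering Paths

### 2.1 Primal and Dual Paths

Let $X\in\mathbb R^{n\times p}$ with $n\ge2$. Let $E$ be the edge set of a connected graph on the observations, with weights $w_e>0$. For $e=(i,j)$ put $(DU)_e=U_i-U_j$. All norms are Euclidean. The convex clustering path is

$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda\sum_{e\in E}w_e\|(DU)_e\|,\qquad \hat V_\lambda=D\hat U_\lambda. \tag{1}$$

With $B=\{Z:\|Z_e\|\le w_e\text{ for all }e\}$, the set of dual solutions is

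$$\mathcal Z_\lambda=\{Z\in\lambda B: D^TZ=X-\hat U_\lambda\}.$$

Every dual solution has $Z_e=\lambda w_e\hat V_e/\|\hat V_e\|$ wherever $\hat V_e\ne0$. Once a cluster contains a cycle, however, $\mathcal Z_\lambda$ usually has many elements, so a dual path must be selected. We will show that CARP selects the solution of the sweeping process

$$\hat Z_0=0,\qquad \hat Z_\lambda\in\mathcal Z_\lambda,\qquad -\tfrac{d}{d\lambda}\hat Z_\lambda\in N_{\mathcal Z_\lambda}(\hat Z_\lambda)\quad\text{for almost every }\lambda, \tag{2}$$

where $N$ denotes the normal cone.

### 2.2 Fusions, Fissions and Dendrograms

Let $I(\lambda)=\{e:(\hat V_\lambda)_e=0\}$ be the set of fused edges. Its connected components are the clusters. Let $\Lambda$ be the first level at which $I(\lambda)=E$. The primal path is constant after $\Lambda$.

For each choice of weights, Lemma 1 below constructs a set of *generic* data matrices whose complement has Lebesgue measure zero. For generic $X$, the set $I(\lambda)$ changes at finitely many levels, called *events*. At each event it either grows (a *fusion*) or shrinks (a *fission*). The path is *agglomerative* if it has no fissions, which is the condition for it to define a dendrogram.

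Let $\delta(\lambda)$ be the distance from $\lambda$ to the nearest event and $\phi(\lambda)$ the distance to the nearest fission, both truncated at $1$. For an agglomerative path, $\phi\equiv1$.

Weights are often computed from the data. Remark 1 shows that almost every $X$ is also generic for its own sparse Gaussian kernel weights.

## 3 Convergence Rates for CARP

Given a grid $0=\lambda_0<\lambda_1<\cdots$, start from $U^{(0)}=X$, $V^{(0)}=DX$, $Z^{(0)}=0$ and iterate

$$\begin{aligned}U^{(k+1)}&=(\mathrm{Id}+D^TD)^{-1}\big(X+D^T(V^{(k)}-Z^{(k)})\big),\\ Z^{(k+1)}&=\Pi_{\lambda_{k+1}B}\big(DU^{(k+1)}+Z^{(k)}\big),\\ V^{(k+1)}&=DU^{(k+1)}+Z^{(k)}-Z^{(k+1)}.\end{aligned}\tag{3}$$

This is the ADMM with its proximal step written through the projection $\Pi$. CARP takes $\lambda_k=\epsilon t^{k-1}$ for $k\ge1$ and stops when $V^{(k)}=0$.

Our starting point is the exact solution at $\lambda=0$. Weylandt et al. print $Z^{(0)}=DX$, which gives $U^{(1)}=(\mathrm{Id}+D^TD)^{-1}X$ for every $t$ and $\epsilon$. With that start, our results hold after discarding a logarithmic number of initial iterates (Remark 3).

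Write $d_H^U$ for the Hausdorff distance between $\{U^{(k)}\}$ and $\{\hat U_\lambda\}$, and $d_H^Z$ for the distance between $\{Z^{(k)}\}$ and $\{\hat Z_\lambda\}$.

**Theorem 1.** *Let $X$ be generic and let $h=\max\{t-1,\epsilon\}$. Then (2) has a unique absolutely continuous solution. There are $c,C,h_0>0$, depending only on $X$ and the weights, such that for $h\le h_0$ every CARP iterate satisfies*

$$\|U^{(k)}-\hat U_{\lambda_k}\|\le\frac{Ch}{\phi(\lambda_k)+\sqrt h}.\tag{4}$$

*Moreover:*

*(a) If the path is agglomerative, then*
$$c(t-1)\le d_H^U\le Ch,\qquad d_H^Z\le C\sqrt{h\log(1/h)}.$$

*(b) In all cases, $d_H^U\le C\sqrt h$ and $d_H^Z\le Ch^{1/4}$.*

*The dual bounds also hold for $\max_k\|Z^{(k)}-\hat Z_{\lambda_k}\|$.*

With unit weights on the complete graph the path is always agglomerative (Chiquet et al. 2017, Theorem 1), so part (a) then applies to almost every $X$. For general weights, the primal bound in (b) cannot be improved, even by discarding a further null set.

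**Theorem 2.** *There are weights on $n=4$ points and a nonempty open set of data in $\mathbb R^{4\times2}$ with the following property. For every generic $X$ in this set, as $h=t-1\to0$ with $\epsilon\le h$,*

$$d_H^U\asymp\sqrt h,\qquad\max_k\operatorname{dist}(Z^{(k)},\mathcal Z_{\lambda_k})\asymp h^{1/4}.$$

The proof of Theorem 1 has three parts.

1. Generic events have a common local form, however many clusters take part.
2. Near an event, the contraction per ADMM step is at least proportional to $\delta(\lambda)$. At a fusion, this only bounds the distance to the primal-dual solution set by $O(\sqrt h)$.
3. The slowly decaying part of the error is a circulation tangent to the dual constraints, and it affects the centroids only at second order. We build a potential that discounts this part and contracts at a uniform rate. This turns $\sqrt h$ into $h$.

### 3.1 Related Work

One-step regularization paths were introduced by Hu et al. (2016), and the closest result to ours is Theorem 1 of Weylandt et al. (2020). Their argument sums a geometric series with a fixed ADMM contraction factor. Such a factor would give an $O(h)$ error for all data, which Theorem 2 rules out. Our proofs do not use their lemmas.

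The literature on time-varying optimization bounds the tracking error by a multiple of the drift when the iteration is uniformly contractive (Cao and Liu 2017; Dall'Anese et al. 2019). For merely averaged maps, Dall'Anese et al. bound the mean squared fixed-point residual. Ho et al. (2019) prove a dual error bound for convex clustering, but for the Euclidean penalty they assume that no edge is fused. Ding et al. (2026) obtain local linear convergence of splitting methods under strict complementarity. For unit weights, Jiang and Vavasis (2020) verify strict complementarity away from fusion levels. None of these results gives a rate uniformly through the events. Kang and Yang (2026) study the slow second-order drift of the ADMM on a fixed semidefinite program.

We borrow several tools. Stratification and Sard's theorem are standard in the study of generic convex programs (Bolte et al. 2011). Singularities of one-parameter families are classified in other settings by Jongen et al. (1986) and Bellon et al. (2021). The observation about faces in Lemma 1 is a semialgebraic form of a theorem of Larman (1971). We also use the fixed-point form of the ADMM (Eckstein and Bertsekas 1992), the Slater-point argument of Robinson (1975), and the sweeping process of Moreau (1977). Our potential is a Pasch–Hausdorff envelope (Rockafellar and Wets 1998).

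## 4 Adaptive Grids and Dendrogram Recovery

By (4), accuracy is lost only near fissions. These can be located by coarser runs.

Fix a bound $\bar\Lambda\ge\Lambda+1$, for example $1+\max_e\|((D^T)^+X)_e\|/w_e$. Given a target $h$, put $\ell=\sqrt{\log(1/h)}$. A *pass at level $g$* runs (3) from $\lambda_0=0$ until $\lambda_k\ge\bar\Lambda$. It records the sets

$$I_k=\{e:\|V_e^{(k)}\|\le\ell g\},$$

and it *marks* $\lambda_k$ whenever $I_k\ne I_{k-1}$.

**Adaptive CARP.**

1. Run a pass at level $g=\sqrt h$ on the grid $\lambda_k=kh$.
2. While $g>h$, let $\mathcal M$ be the marks of the latest pass, halve $g$, and run a new pass with
$$\lambda_{k+1}-\lambda_k=g\min\big\{1,\ g+(\operatorname{dist}(\lambda_k,\mathcal M)-\ell^2g)_+\big\}.\tag{5}$$
3. Return the last pass. Report the maximal stretches of constant $I_k$ whose length in $\lambda$ exceeds $\ell^2h$.

**Theorem 3.** *Let $X$ be generic and $h$ sufficiently small. Adaptive CARP takes $O(h^{-1}\log(1/h))$ ADMM steps in total, and its output satisfies*

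$$d_H^U+\max_k\|U^{(k)}-\hat U_{\lambda_k}\|=O(h).$$

*The reported sets are exactly the successive values of $I(\lambda)$, and the ends of their stretches locate every event to within $O(\ell h)$. For an agglomerative path, the same recovery holds for one ordinary CARP run, continued to $\bar\Lambda$ and thresholded at $\ell h$.*

An ordinary run with $t-1=\epsilon=h$ also takes order $h^{-1}\log(1/h)$ steps.

## 5 Discussion

For almost every data set whose path is a dendrogram, one ADMM step per level is as accurate as exact optimization, up to a constant factor. An adaptive grid extends this conclusion to paths with fissions.

The results concern the Euclidean penalty and say nothing about the exceptional null set. The constants depend on the data, and we have not bounded them in terms of $n$ and $p$. We do not claim that every fission slows CARP down, or that the dual bound in Theorem 1(a) is sharp.

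# Supplementary Materials

## A Proof of Theorem 1

Lemma 1 describes generic paths, and Lemma 2 controls their dual solution sets. Lemmas 3–5 analyze one ADMM step. Proposition 1 combines these along a grid.

The constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $X$ and the weights. For $I\subseteq E$, a subscript $I$ restricts to the rows in $I$. Put $H_I=\operatorname{range}D_I^T$ and $K_I=D_I^TB_I$. The set $K_I$ is a convex body in $H_I$, with interior $D_I^T(\operatorname{int}B_I)$. Its interior and boundary are always taken in $H_I$.

### A.1 The Exact Path

**Lemma 1 (Local Form of Generic Paths).** *For almost every $X$ there is a finite set of positive events with the following property. Each $\lambda_*\ge0$ has a compact interval neighborhood $\mathcal N$ in $[0,\infty)$, a partition $E=A\sqcup S\sqcup J$, and a continuous selection $\zeta=\zeta(\lambda)\in\mathcal Z_\lambda$ on $\mathcal N$ that is $C^1$ up to $\lambda_*$ from each side. Here $I:=S\cup J=I(\lambda_*)$, and $S\ne\emptyset$ exactly when $\lambda_*$ is an event. On $\mathcal N$:*

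*(i) For $e\in A$, $\|\hat V_e\|\ge c$. For $e\in J$, $\hat V_e=0$ and $\|\zeta_e\|\le\lambda w_e-c$.*

*If $\lambda_*$ is an event, then $\delta=|\lambda-\lambda_*|$ on $\mathcal N$. There is a continuous $\nu=\nu(\lambda)\in H_I$ with $(D\nu)_e=0$ on $J$ and $(D\nu)_e=\alpha_en_e$ on $S$, where $\alpha_e\asymp1$ and $\|n_e\|=1$. Furthermore:*

*(ii) Let $e\in S$. On one side of $\lambda_*$ (the split side), $\zeta_e=\lambda w_en_e$ and $\hat V_e=\|\hat V_e\|n_e$ with $\|\hat V_e\|\asymp\delta$. On the other side (the fused side), $\hat V_e=0$ and $\zeta_e=\rho\lambda w_en_e$ with $1-\rho\asymp\delta$.*

*(iii) Every $b\in H_I$ orthogonal to $\nu$ can be written as $D_I^T\xi$, with $\xi_e\perp n_e$ on $S$ and $\|\xi\|\lesssim\|b\|$.*

*Proof.* **Coordinates.** The solution for $(X,\lambda)$ is $\lambda$ times the solution for $(X/\lambda,1)$. For $I\subseteq E$, let

$$P_I(u)=\sum_{e\notin I}w_e\|(Du)_e\|,\qquad M_I=\{u:(Du)_e=0\iff e\in I\}.$$

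The set $M_I$ is open in $H_I^\perp$. A point $u$ with $(Du)_e\neq0$ for all $e\notin I$ is the solution for $(x,1)$ if and only if

$$x=u+\nabla P_I(u)+y\quad\text{for some }y\text{ maximizing }\langle u,\cdot\rangle\text{ over }K_I.\tag{6}$$

Define $\Phi_I(u,y)=u+\nabla P_I(u)+y$ on $M_I\times H_I$. Since $P_I$ is convex and $M_I\perp H_I$, both $\Phi_I$ and its derivative are injective. So $\Phi_I$ is a semialgebraic diffeomorphism onto an open set. Put $\Sigma_I=\Phi_I(M_I\times\partial K_I)$.

**Generic data.** Call $y\in\partial K_I$ *good* if three conditions hold near $y$:

- $\partial K_I$ is a $C^2$ hypersurface;
- its outer unit normal map $\nu$ has constant rank;
- the set $J=\{e\in I:(D\nu)_e=0\}$ is constant.

By semialgebraic stratification (Bochnak et al. 1998, Chapter 9), the other boundary points form a semialgebraic set of dimension at most $\dim H_I-2$. The corresponding part of $\Sigma_I$ has dimension at most $np-2$, so the cone over it is null.

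The good part $\Sigma_I'$ is a $C^2$ hypersurface. Apply Sard's theorem to the map $(\lambda,x)\mapsto\lambda x$ on $(0,\infty)\times\Sigma_I'$. It shows that, for almost every $X$, the ray $\{X/\lambda:\lambda>0\}$ is transversal to $\Sigma_I'$.

Call $X$ *generic* if $DX$ has no zero row and the ray meets each $\Sigma_I$ only in $\Sigma_I'$, and transversally. The events are the levels of these intersections. For each $I$ they form a discrete semialgebraic set, so there are finitely many.

**Levels that are not events.** Take $S=\emptyset$. In every case below we set $\zeta_e=\lambda w_e\hat V_e/\|\hat V_e\|$ on $A=E\setminus I$.

At $\lambda_*=0$, apply the implicit function theorem to $X=U+\lambda\nabla P_\emptyset(U)$. Near any other non-event, $(u,y)=\Phi_I^{-1}(X/\lambda)$ has $y\in\operatorname{int}K_I$. Write $y=D_I^Tz$ with $z\in\operatorname{int}B_I$ at $\lambda_*$, extend $z$ using the pseudoinverse of $D_I^T$, and put $\zeta_I=\lambda z$.

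**Events.** Let $X/\lambda_*=\Phi_I(u_*,y_*)$ with $y_*$ good, and put $S=I\setminus J$. This set is nonempty because $0\ne\nu\in H_I$.

For $\bar y\in\partial K_I$ near $y_*$, write $(D\nu(\bar y))_e=\alpha_en_e$ on $S$. The face of $K_I$ exposed by $\nu(\bar y)$ is $D_S^T(w_en_e)_{e\in S}+K_J$. Near $y_*$, the face exposed by $\nu(y_*)$ is a level set of $\nu$. By the constant rank theorem it is a manifold without boundary there, so $y_*$ lies in its relative interior. Using the pseudoinverse of $D_J^T$, we obtain a $C^1$ map $z(\bar y)$ with

$$D_I^Tz(\bar y)=\bar y,\qquad z_e=w_en_e\text{ on }S,\qquad\|z_e\|<w_e\text{ on }J.$$

For $\bar u\in M_I$, $\bar y\in\partial K_I$ and $a\in\mathbb R$, define

$$\Theta(\bar u,\bar y,a)=u+\nabla P_I(u)+\bar y,\qquad u=\bar u+a\nu(\bar y).$$

At $a=0$ its derivative is $(\mathrm{Id}+\nabla^2P_I)\dot u+\dot{\bar y}$, where $\dot u=\dot{\bar u}+\dot a\nu$ is orthogonal to $\dot{\bar y}$. This derivative is injective. Hence $\Theta$ is a local diffeomorphism, and it maps $\{a=0\}$ into $\Sigma_I$.

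By transversality, the coordinate $a$ of $\Theta^{-1}(X/\lambda)$ has a simple zero at $\lambda_*$. Where $a>0$, condition (6) holds. Thus $\hat V_e=\lambda a(D\nu)_e$ on $I$, and the fused set is $J$. On this side put $\zeta_I=\lambda z(\bar y)$.

Next let $(u,y)=\Phi_I^{-1}(X/\lambda)$, and let $\rho$ be the gauge of $K_I$ at $y$. By transversality, $\rho-1$ also has a simple zero at $\lambda_*$. Where $\rho<1$ the fused set is $I\ne J$, so this is the opposite side. There put $\bar y=y/\rho$ and $\zeta_I=\lambda\rho z(\bar y)$. With $\nu(\lambda)=\nu(\bar y)$ and $\mathcal N$ small, this proves (i) and (ii).

For (iii), let $W=\{\xi:\xi_e\perp n_e\text{ on }S\}$. Clearly $D_I^TW\perp\nu$. Suppose $\mu\in H_I$ is orthogonal to $D_I^TW$. Then $(D\mu)_e$ vanishes on $J$ and is parallel to $n_e$ on $S$. So for small $s$, the vector $\nu+s\mu$ is an outer normal to $K_I$ at $\bar y$. Smoothness of the boundary forces $\mu$ to be parallel to $\nu$.

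Therefore $D_I^TW=H_I\cap\nu^\perp$. The maps $D_I^T\Pi_W$ are continuous in $\lambda$ and have constant rank, so their pseudoinverses are bounded on $\mathcal N$. ∎

In particular, $\hat U_\lambda=X-D^T\zeta$ is Lipschitz in $\lambda$. Near an event we will also use the identity

$$\langle\nu,D_I^T\xi\rangle=\sum_{e\in S}\alpha_e\langle n_e,\xi_e\rangle.\tag{7}$$

**Remark 1 (Gaussian Weights).** Fix $\gamma>0$ and let $w_{ij}(X)=\exp(-\gamma\|X_i-X_j\|^2)$ on a fixed edge set. Genericity is a first-order condition on $(X,w)$, so the non-generic pairs form a semialgebraic set. By Fubini's theorem this set is null, so it lies in the zero set of a nonzero polynomial $Q(X,w)=\sum_mQ_m(X)w^m$.

The quadratic forms $\|X_i-X_j\|^2$ are linearly independent. Hence distinct monomials $w(X)^m$ decay at distinct Gaussian rates along almost every ray, and one term of $Q(X,w(X))$ dominates. This analytic function is therefore nonzero almost everywhere. There are finitely many edge sets, so the connected graph may also be chosen from the data.

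Now put $F_\lambda=\hat V_\lambda+\mathcal Z_\lambda$. On a neighborhood from Lemma 1, for $Z\in\lambda B$, define

$$r=\|D^T(Z-\zeta)\|+\|Z_A-\zeta_A\|,\qquad\tau=\|Z_S-\zeta_S\|.$$

Both quantities are bounded, and $r=0$ on $\mathcal Z_\lambda$.

**Lemma 2 (Dual Solution Sets).**

*(a) $\operatorname{dist}(Z,\mathcal Z_\lambda)\lesssim r+\tau$.*

*(b) Near an event, $\tau\lesssim\sqrt{\delta+r}$. On its fused side, $\operatorname{dist}(Z,\mathcal Z_\lambda)\lesssim r/\sqrt{\delta+r}$, where $0/0=0$.*

*(c) If $\lambda\le\lambda'$ and $Y\in F_\lambda$, then $\operatorname{dist}(Y,F_{\lambda'})\le\omega(\lambda')-\omega(\lambda)$, where*

$$\omega(\lambda)=C\min\{\lambda,\Lambda\}-C\sum_{\text{fissions }\lambda_*}\sqrt{(\lambda_*-\lambda)_+}.$$

*Proof.* Let $\mathcal A=\{Z':Z'_A=\zeta_A,\ D^TZ'=D^T\zeta\}$. Suppose a bounded $Z'\in\mathcal A$ violates the constraints on $J$ by at most $\eta$. By Lemma 1(i), the point

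$$Z'+\tfrac{\eta}{c+\eta}(\zeta-Z')\in\mathcal A$$

satisfies them. We call this step *repairing* $Z'$. It moves $Z'$ by $O(\eta)$ and does not increase any violation on $S$.

(a) Project $Z$ onto $\{Z'\in\mathcal A:Z'_S=\zeta_S\}$, which moves it by $O(r+\tau)$, and repair.

(b) By (7), $\sum_S\alpha_e(\lambda w_e-\langle n_e,Z_e\rangle)\lesssim\delta+r$. Also, since $\|Z_e\|\le\lambda w_e$,

$$\|Z_e-\lambda w_en_e\|^2\le2\lambda w_e(\lambda w_e-\langle n_e,Z_e\rangle).$$

Together these give the bound on $\tau$.

On the fused side, assume $r>0$. Let $Z'$ be the projection of $Z$ onto $\mathcal A$, so that $\|Z'-Z\|\le Cr$. The linear system

$$D^T\xi=0,\qquad\xi_A=0,\qquad\xi_S=\zeta_S-Z'_S$$

is solved by $\zeta-Z'$. Its least-norm solution therefore satisfies $\|\xi\|\lesssim\|\zeta_S-Z'_S\|\lesssim\sqrt{\delta+r}$. Since $\zeta$ has slack at least $c\delta$ on $S$, the point $Z'+\frac{Cr}{Cr+c\delta}\xi$ is feasible on $S$. It lies within $O(r/\sqrt{\delta+r})$ of $Z$. Repairing it proves the claim.

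(c) The sets $F_\lambda$ increase for $\lambda\ge\Lambda$, and $\hat V_\lambda$ is Lipschitz. By compactness and the triangle inequality, it suffices to bound $\operatorname{dist}(Z,\mathcal Z_{\lambda'})$ for $Z\in\mathcal Z_\lambda$, when $\lambda$ and $\lambda'$ lie on the same closed side of $\lambda_*$ in one neighborhood. Put $\Delta=\lambda'-\lambda$. Then $Z\in\lambda'B$, and at level $\lambda'$ it has $r\lesssim\Delta$. There are three cases.

*If $S=\emptyset$, or on a split side,* we have $Z_S=\zeta_S(\lambda)$. At $\lambda=\lambda_*$ this follows from (b). So (a) gives the bound $O(\Delta)$.

*Just before a fission,* (b) gives the bound $C\Delta/\sqrt{\lambda_*-\lambda}$. This is at most $2C(\sqrt{\lambda_*-\lambda}-\sqrt{\lambda_*-\lambda'})$.

*Just after a fusion,* put $\xi=Z-\zeta(\lambda)$, so that $\|\xi_S\|\lesssim\sqrt\delta$. For $e\in S$ and $\mu\in[\lambda,\lambda']$,

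$$\tfrac{d}{d\mu}\big(\|\zeta_e(\mu)+\xi_e\|-\mu w_e\big)=\tfrac{d}{d\mu}\big((\rho(\mu)-1)\mu w_e\big)+O(\sqrt\delta).$$

This is negative once $\mathcal N$ is small, because the right derivative of $\rho$ at $\lambda_*$ is negative. Hence $\zeta(\lambda')+\xi$ is feasible on $S$. Repairing it gives the bound $O(\Delta)$. ∎

### A.2 One ADMM Step

Given $Y$ and $\lambda$, define

$$Z=\Pi_{\lambda B}Y,\quad V=Y-Z,\quad U=(\mathrm{Id}+D^TD)^{-1}(X+D^T(V-Z)),\quad R=DU-V,$$

and put $T_\lambda Y=Y+R$. With $Y^{(k)}=V^{(k)}+Z^{(k)}$, iteration (3) reads $Y^{(k+1)}=T_{\lambda_k}Y^{(k)}$. The value of $U$ at $(Y^{(k)},\lambda_k)$ is $U^{(k+1)}$, and we write $R^{(k)}$ for the value of $R$. At every point of $F_\lambda$ we have $U=\hat U_\lambda$, $V=\hat V_\lambda$ and $R=0$. In general,

$$U=X-D^T(Z+R),\qquad DU=V+R.\tag{8}$$

Let a tilde denote the difference between values at $(Y,\lambda)$ and at $(Y',\lambda')$. By (8), $\|\tilde U\|^2=-\langle\tilde V+\tilde R,\tilde Z+\tilde R\rangle$. Rearranging gives

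$$\|\tilde Y\|^2-\|\tilde Y+\tilde R\|^2=2\|\tilde U\|^2+2\langle\tilde V,\tilde Z\rangle+\|\tilde R\|^2.\tag{9}$$

If $V_e\ne0$, then $Z_e=\lambda w_eV_e/\|V_e\|$. For $\lambda=\lambda'>0$ this yields

$$\langle\tilde V_e,\tilde Z_e\rangle\ge\frac{\|V_e\|+\|V'_e\|}{2\lambda w_e}\|\tilde Z_e\|^2.\tag{10}$$

At $\lambda=\lambda'=0$ we have $\tilde Z=0$. So every $T_\lambda$ is nonexpansive.

On a neighborhood from Lemma 1, put

$$G_\lambda(Y)=(U-\hat U_\lambda,\ R,\ Z_A-\zeta_A),\qquad\mathcal E=\|G_\lambda(Y)\|,\qquad d=\operatorname{dist}(Y,F_\lambda).$$

The map $G$ is Lipschitz in $(Y,\lambda)$ and vanishes on $F_\lambda$. With (8), this gives

$$\|V-\hat V_\lambda\|+r\lesssim\mathcal E\lesssim d.\tag{11}$$

Also $\operatorname{dist}(Z,\mathcal Z_\lambda)\le d$. In particular, $\tau\le d$ on a split side.

**Lemma 3 (Degenerating Contraction).** *For all $Y$ and all $\lambda\le\Lambda+1$,*

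$$\operatorname{dist}(T_\lambda Y,F_\lambda)\le(1-c\,\delta(\lambda))\,d.$$

*Proof.* Apply (9) and (10) with $Y'$ the point of $F_\lambda$ nearest to $Y$. The squared distance decreases by at least $c\mathcal E^2$. On a split side it decreases by at least $c(\mathcal E^2+\delta\tau^2)$.

By (11) and Lemma 2, we have $d\lesssim\mathcal E$ if $S=\emptyset$, $d\lesssim\mathcal E+\tau$ on a split side, and $\sqrt\delta\,d\lesssim\mathcal E$ on a fused side. In each case the decrease is at least $c\delta d^2$. Finitely many neighborhoods cover $[0,\Lambda+1]$. ∎

The next lemma finds an almost exact solution within distance $O(\mathcal E)$ of $Y$, even when the nearest exact solution is much farther away.

**Lemma 4 (Nearby Approximate Solutions).** *Near an event, suppose $d\le1$ and put $\chi=\delta+\tau+d$. Then there is a point $Y^\circ$ with*

$$\|Y-Y^\circ\|\le C_0\,\mathcal E(Y),\qquad\mathcal E(Y^\circ)\le C\chi d.$$

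*Proof.* Let $b=D_I^T(\zeta_I-Z_I)$, so that $\|b\|\lesssim\mathcal E$. We first choose numbers $m_e$ for $e\in S$, all of one sign, with $\sum_S\alpha_em_e=\langle\nu,b\rangle$. Any such choice has $|m_e|\lesssim\mathcal E$.

On the split side take $m_e=\lambda w_e-\langle n_e,Z_e\rangle\ge0$. This works by (7).

On the fused side we use a linearization of the norm. For $x,x'$ within $O(\chi)$ of $\lambda w_en_e$,

$$\|x'\|-\|x\|=\langle n_e,x'-x\rangle+O(\chi\|x'-x\|).\tag{12}$$

Choose $Z^*\in\mathcal Z_\lambda$ within $d$ of $Z$. Then $b=D_I^T(Z_I^*-Z_I)$, so (7) and (12) give

$$\langle\nu,b\rangle\le\sum_S\alpha_e\bar m_e,\qquad\bar m_e:=\lambda w_e-\|Z_e\|+C\chi d\ge0.$$

If $\langle\nu,b\rangle>0$, take $m_e$ proportional to $\bar m_e$. Otherwise take all $m_e$ equal. Either way, $m_e\le\bar m_e$.

On both sides, $b-D_S^T(m_en_e)_{e\in S}$ is orthogonal to $\nu$. By Lemma 1(iii) it equals $D_I^T\xi$, with $\xi_e\perp n_e$ on $S$ and $\|\xi\|\lesssim\mathcal E$. Define

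$$Z'_A=\zeta_A,\qquad Z'_e=Z_e+m_en_e+\xi_e\ \ (e\in S),\qquad Z'_J=Z_J+\xi_J.$$

Then $Z'\in\mathcal A$ and $\|Z'-Z\|\lesssim\mathcal E$. Repair $Z'$ to obtain $Z^\circ$, and put $Y^\circ=\hat V_\lambda+Z^\circ$. The first bound follows from (11).

The vector $G$ is an affine function of the pair $(V,Z)$, and it vanishes at $(\hat V_\lambda,Z^\circ)$. Hence

$$\mathcal E(Y^\circ)\lesssim\|\Pi_{\lambda B}Y^\circ-Z^\circ\|.$$

The rows of this difference in $A\cup J$ are zero, so consider $e\in S$.

On the fused side, (12) gives $\|Z'_e\|\le\|Z_e\|+m_e+O(\chi d)\le\lambda w_e+O(\chi d)$. Repairing preserves the last bound, and $Y_e^\circ=Z_e^\circ$. So the row is $O(\chi d)$.

On the split side, $Z_e^\circ=\lambda w_en_e+x$ with $x\perp n_e$ and $\|x\|\lesssim d$. Thus $Y_e^\circ=(\lambda w_e+\|\hat V_e\|)n_e+x$. Its radial projection differs from $Z_e^\circ$ by $O(d^2)$ along $n_e$, and by $O((\delta+d^2)d)$ orthogonally to $n_e$. Both terms are $O(\chi d)$. ∎

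**Remark 2 (Failure of Linear Convergence).** Suppose $p\ge2$ and two clusters merging at $\lambda_*$ are joined by two edges. These edges lie on a cycle whose other edges belong to $J$, and their vectors $n_e$ agree up to sign. Let $\xi$ be the circulation around this cycle of a unit vector orthogonal to $n_e$. For small $s>0$, the point $Y=\hat V_{\lambda_*}+\zeta+s\xi$ has $d\ge s$. The last calculation shows that $\|T_{\lambda_*}Y-Y\|=O(s^2)$. So no contraction factor below $1$ exists at $\lambda_*$.

For a constant $\beta\ge1$, define the potential

$$\Psi_\lambda(Y)=\min_{Y'}\big\{\|Y-Y'\|+\beta\,\|G_\lambda(Y')\|\big\}.$$

It is Lipschitz in $\lambda$, uniformly in $Y$, and it satisfies $\mathcal E\lesssim\Psi\le d$.

**Lemma 5 (Uniform Contraction of the Potential).** *Near an event, $\beta$ can be chosen so that, whenever $d$ is sufficiently small,*

$$\Psi_\lambda(T_\lambda Y)\le(1-c)\Psi_\lambda(Y)+C\chi d.$$

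*Proof.* We omit the subscript $\lambda$. Let $Y'$ attain the minimum for $Y$, and put $s=\|Y-Y'\|$ and $v=\mathcal E(Y')$. Thus $\Psi:=\Psi(Y)=s+\beta v$. Since $\|TY'-Y'\|\le v$,

$$\Psi(TY)\le\|TY-TY'\|+(1+\beta)v\le2\Psi.\tag{13}$$

Lemma 4 gives $\Psi\le C_0\mathcal E(Y)+C\beta\chi d$. If $\Psi\le2C\beta\chi d$, the claim follows from (13).

Otherwise $\mathcal E(Y)\ge\Psi/(2C_0)$. For $\beta\ge4C_0$ we also have $v\le\Psi/(4C_0)$. Therefore

$$\|G(Y)-G(Y')\|\ge\Psi/(4C_0).$$

Since $d$ is small, $\|V_e\|$ is bounded below on $A$. So (9) and (10) give

$$\|TY-TY'\|^2\le s^2-c\|G(Y)-G(Y')\|^2\le s^2-2c_1\Psi^2,$$

where $c_1>0$ does not depend on $\beta$. As $s\le\Psi$, it follows that $\|TY-TY'\|\le s-c_1\Psi$. Now (13) gives $\Psi(TY)\le(1-c_1+1/\beta)\Psi$. Take $\beta\ge2/c_1$. ∎

### A.3 Tracking the Path

Put $\Delta_k=\lambda_{k+1}-\lambda_k$. A grid has *mesh $h$* if $\Delta_k\le h$ whenever $\lambda_k\le\Lambda+1$. It is *graded* if, in addition, $\Delta_k\le h(\phi(\lambda_k)+h)$ for those $k$. A subscript $k$ on $d,\delta,\tau,\chi,\mathcal E$ or $\Psi$ denotes the value at $(Y^{(k)},\lambda_k)$.

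**Proposition 1.** *Let $X$ be generic. Uniformly over grids of sufficiently small mesh $h$,*

$$\|U^{(k)}-\hat U_{\lambda_k}\|+\|V^{(k)}-\hat V_{\lambda_k}\|+\|R^{(k)}\|\lesssim\frac h{\phi(\lambda_k)+\sqrt h}.$$

*On graded grids the left side is $O(h)$. Also $d_k\lesssim h(\delta_k+\sqrt h)^{-3/2}$, and $d_k\lesssim h(\delta_k+\sqrt h)^{-1}$ if there are no fissions.*

*Proof.* Since $\hat U_\lambda$ is Lipschitz, it suffices to bound $\|U^{(k+1)}-\hat U_{\lambda_k}\|$ in place of the first term. Put $\omega_k=\omega(\lambda_{k+1})-\omega(\lambda_k)$. Lemmas 2 and 3 give

$$d_0=0,\qquad d_{k+1}\le(1-c\delta_k)d_k+\omega_k\quad(\lambda_k\le\Lambda+1).\tag{14}$$

For later indices, $d_{k+1}\le d_k$.

Fix disjoint neighborhoods of the events. Outside them $\delta_k\asymp1$ and $\omega_k\lesssim h$. So a bound $d_k=O(h)$ persists there, and it implies all the claims. It remains to treat one event neighborhood, entered with $d_k=O(h)$.

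Let $\kappa=0$ at a fusion and $\kappa=1/2$ at a fission. Put $\sigma_k=\delta_k+g$, where $g$ and a step bound $\bar\Delta_k$ are chosen as follows:

- at a fission on a graded grid, $g=h$ and $\bar\Delta_k=h\sigma_k$;
- in all other cases, $g=\sqrt h$ and $\bar\Delta_k=h$.

The second choice is also valid on a graded grid, and is the one used for the stated bounds on $d_k$. In both cases $\Delta_k\le\bar\Delta_k\le g\sigma_k$, so $|\sigma_{k+1}/\sigma_k-1|\le g$.

**Step 1: $d_k\lesssim b_k:=\bar\Delta_k\sigma_k^{-1-\kappa}$.** We have $b_{k+1}\ge(1-2g)b_k$. Put $L=\max\{1,4/c\}$, with $c$ from (14).

If $\delta_k\ge Lg$, then $\Delta_k\le\delta_k/2$ for small $h$, and hence $\omega_k\le C\delta_kb_k$. For any $M\ge2C/c$, the bound $d_k\le Mb_k$ then implies

$$d_{k+1}\le(1-c\delta_k/2)Mb_k\le Mb_{k+1}.$$

This carries the bound up to the window $\delta_k<Lg$. Across the window, the $\omega_k$ sum to $O(g^{1-\kappa})$, while $b_k\asymp g^{1-\kappa}$. So the bound survives with a larger $M$, and the induction resumes after the window. In particular $d_k\to0$ uniformly, and $d_k=O(h)$ on leaving the neighborhood.

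**Step 2: $\chi_k\lesssim\sigma_k^{1-\kappa}$.** Since $\bar\Delta_k\le\sigma_k^2$, Step 1 gives this bound for $d_k$. It is clear for $\delta_k$, so only $\tau_k$ remains. On a split side, $\tau_k\le d_k$. Before a fission, Lemma 2(b) applied to the nearest dual solution gives $\tau_k\le d_k+C\sqrt{\delta_k}$.

After a fusion, let $j$ be the last index with $\lambda_j\le\lambda_*$, and let $Y_j^*$ be the point of $F_{\lambda_j}$ nearest to $Y^{(j)}$. By Lemma 2(c), it extends to a sequence $Y_k^*\in F_{\lambda_k}$ with increments $O(\Delta_k)$. Nonexpansiveness gives

$$\|Y^{(k)}-Y_k^*\|\le d_j+C(\lambda_k-\lambda_j)\lesssim\sigma_k.$$

Hence $\|Y^{(k)}-Y_j^*\|\lesssim\sigma_k$. The $S$-rows of $\Pi_{\lambda_jB}Y_j^*$ equal $\zeta_S(\lambda_j)$, and both $\zeta$ and the projection are Lipschitz in $\lambda$. So $\tau_k\lesssim\sigma_k$.

**Step 3: the primal error.** By Steps 1 and 2,

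$$\chi_kd_k\lesssim\eta_k:=\bar\Delta_k\sigma_k^{-2\kappa}.$$

Lemma 5 and the Lipschitz dependence of $\Psi$ on $\lambda$ give $\Psi_{k+1}\le(1-c)\Psi_k+C\eta_k$. On entry $\Psi_k\le d_k\lesssim\eta_k$, and throughout $\eta_{k+1}/\eta_k=1+O(g)$. By induction, $\mathcal E_k\lesssim\Psi_k\lesssim\eta_k$.

At a fusion, and at a fission with the graded choice, $\eta_k=h$. At any other fission, $\eta_k=h/(\phi(\lambda_k)+\sqrt h)$. The claims now follow from (11). ∎

**Proof of Theorem 1.** The CARP grid has mesh $(\Lambda+1)h$, so Proposition 1 gives (4).

*The dual path.* We use the following theorem of Moreau (1977); see also Recupero (2025). Suppose nonempty closed convex sets $F_\lambda$ satisfy the bound in Lemma 2(c) for an absolutely continuous $\omega$. Then the problem $\hat Y_\lambda\in F_\lambda$, $-\hat Y'_\lambda\in N_{F_\lambda}(\hat Y_\lambda)$ has a unique absolutely continuous solution from each point of $F_0$, and $\|\hat Y'_\lambda\|\le\omega'(\lambda)$ almost everywhere.

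Here $F_0=\{DX\}$. Each normal cone to $F_\lambda$ contains the subspace $\operatorname{range}D$, which contains $\hat V'_\lambda$. So the substitution $\hat Z_\lambda=\hat Y_\lambda-\hat V_\lambda$ makes this problem equivalent to (2).

Put $a_k=\|Y^{(k)}-\hat Y_{\lambda_k}\|$, which bounds $\|Z^{(k)}-\hat Z_{\lambda_k}\|$. Nonexpansiveness gives $\|Y^{(k+1)}-\hat Y_{\lambda_k}\|\le a_k$. For almost every $\lambda\in[\lambda_k,\lambda_{k+1}]$, the normal cone inequality gives

$$\tfrac d{d\lambda}\|Y^{(k+1)}-\hat Y_\lambda\|^2\le2\omega'(\lambda)\operatorname{dist}(Y^{(k+1)},F_\lambda)\le2\omega'(\lambda)(d_k+\omega_k).$$

Thus $\max_ka_k^2\le2\sum_k\omega_k(d_k+\omega_k)$. Without fissions, Proposition 1 bounds this by a constant times

$$h+\int_0^1\frac{h\,ds}{s+\sqrt h}\lesssim h\log(1/h).$$

In general it is bounded by a constant times

$$\sqrt h+\int_0^1\frac{h\,ds}{\sqrt s\,(s+\sqrt h)^{3/2}}\lesssim\sqrt h.$$

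*Hausdorff upper bounds.* Between consecutive grid points, $\hat U$ moves by $O(h)$. The path $\hat Z$ moves by $O(h)$ without fissions and by $O(\sqrt h)$ in general.

It remains to check the stopping rule. If $V^{(k)}=0$, then $\|\hat V_{\lambda_k}\|\lesssim\sqrt h$, so $\lambda_k\ge\Lambda-o(1)$. In that range $\phi\asymp1$, so in fact $\|\hat V_{\lambda_k}\|\lesssim h$. Lemma 1(ii) then gives $\lambda_k\ge\Lambda-O(h)$. The omitted parts of both paths therefore have diameter $O(h)$.

*Lower bound.* The function

$$\psi(\lambda)=\|\hat U_\lambda-\hat U_\Lambda\|=\operatorname{dist}(X-\hat U_\Lambda,\lambda K_E)$$

is continuous and strictly decreasing on $[0,\Lambda]$. Every point of the interval $\psi([\Lambda/3,2\Lambda/3])$ lies within $d_H^U$ of some number $\|U^{(k)}-\hat U_\Lambda\|$. For small $h$, the upper bounds show that only indices with $\lambda_k\in[\Lambda/4,3\Lambda/4]$ can serve. There are $O(1/(t-1))$ such indices, so $d_H^U\gtrsim t-1$. ∎

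**Remark 3 (Initialization).** For small $\lambda$ the set $F_\lambda$ is a single point, and Lemma 3 gives a uniform contraction. So from any fixed start, $O(\log(1/h))$ CARP steps lead to $\lambda_k=O(h)$ and $a_k=d_k=O(h)$. The proofs apply unchanged from that index onward.

## B Proof of Theorem 2

Use the edges $13,23,12,41$ with weights $1,1,5,9$ respectively. Let $X$ be generic and close to the matrix with rows

$$(-3,2),\qquad(0,0),\qquad(3,-2),\qquad(40,0).$$

Let $\bar x$ be the mean of the first three rows, and put

$$f=3\,\frac{X_4-\bar x}{\|X_4-\bar x\|},\qquad u=\bar x+\lambda f,\qquad y=u-X_3.$$

If $\hat U_1=\hat U_2=\hat U_3\ne\hat U_4$, the optimality conditions force the common value to be $u$, with $Z_{41}=3\lambda f$. The remaining dual equations have the solutions

$$Z_{23}=z,\qquad Z_{13}=y-z,\qquad Z_{12}=z+u-X_2\qquad(z\in\mathbb R^2).$$

Write $x\times x'=x_1x_2'-x_2x_1'$. At the displayed matrix,

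$$4\lambda^2-\|y\|^2=(\lambda-1)(13-5\lambda),\qquad\|u-X_2\|=3\lambda,$$
$$X_4-3\lambda f-u=(40-12\lambda,0),\qquad f\times y=6.$$

So for all nearby $X$, the quadratic $4\lambda^2-\|y\|^2$ has simple positive roots $\lambda_-<\lambda_+$, and $f\times y$ is a positive constant. On $[\lambda_-,\lambda_+]$ the first three points are fused, the fourth is separate, and the constraint on $Z_{12}$ is slack. The dual solutions there correspond to the lens

$$\|z\|\le\lambda,\qquad\|y-z\|\le\lambda,$$

which shrinks to the point $y/2$ at $\lambda_\pm$.

Just after $\lambda_+$, edge $12$ is still slack by continuity, so $\hat U_1=\hat U_2\ne\hat U_3$. At and just after $\lambda_+$, every dual solution therefore satisfies

$$Z_{13}=Z_{23},\qquad\|Z_{13}\|=\lambda.\tag{15}$$

**Step 1: the limiting dual path stays off the axis of the lens.** On $(\lambda_-,\lambda_+)$, equation (2) becomes

$$\dot z=\mu_1(y-z)-\mu_2z,$$

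where $\mu_1,\mu_2\ge0$ vanish unless the corresponding constraint is active. Put $\mu=\mu_1+\mu_2$, $s=f\times z$ and $m=y\times z$. Then

$$\dot s=\mu_1(f\times y)-\mu s,\qquad\dot m=s-\mu m.$$

Since $s(\lambda_-)>0$ and $m(\lambda_-)=0$, we obtain first $s\ge0$ and then $m\ge0$. As $\lambda\uparrow\lambda_+$, we have $s\to(f\times y)/2>0$ and $m\to0$.

Consider $\lambda$ near $\lambda_+$. If both constraints are active, then

$$m=\|y\|\sqrt{\lambda^2-\|y\|^2/4}\ge c\sqrt{\lambda_+-\lambda}.$$

At almost every level with exactly one active constraint, the derivative of that constraint vanishes, which gives $\mu\le3/\lambda$. With no active constraint, $\mu=0$. Hence $\dot m>0$ almost everywhere on the set where $m<c\sqrt{\lambda_+-\lambda}$.

So $m$ cannot cross this decreasing barrier from above. Nor can it stay below the barrier up to $\lambda_+$, because $m\ge0=m(\lambda_+)$. Let $a$ be a unit vector orthogonal to $y(\lambda_+)$. We conclude that

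$$|\langle a,(\hat Z_\lambda)_{23}\rangle|\gtrsim\sqrt{\lambda_+-\lambda}\qquad\text{as }\lambda\uparrow\lambda_+.\tag{16}$$

**Step 2: the iterates carry this circulation past the fission.** Consider the indices with $\lambda_k\in[\lambda_+-K\sqrt h,\ \lambda_++\sqrt h]$. By (16) and the pointwise dual bound in Theorem 1(b), we can fix $K$ so that $|\langle a,Z_{23}^{(k)}\rangle|\ge h^{1/4}$ at the first of them, for all small $h$.

The window contains $O(h^{-1/2})$ indices. On it, Proposition 1 and (8) show that

$$R^{(k)},\qquad V^{(k)}-\hat V_{\lambda_+},\qquad D^T(Z^{(k)}-\hat Z_{\lambda_+})$$

are all $O(\sqrt h)$. Also $Z^{(k)}\to\hat Z_{\lambda_+}$ uniformly on the window, so $V_{12}^{(k)}=0$.

The kernel of $D^T$ consists of the matrices with rows $(-x,x,x,0)$. Let $\xi=(-a,a,a,0)$ and $q_k=\frac13\langle\xi,Z^{(k)}-\hat Z_{\lambda_+}\rangle$. Then

$$\langle a,Z_{23}^{(k)}\rangle=q_k+O(\sqrt h),\qquad\langle a,Z_{13}^{(k)}\rangle=-q_k+O(\sqrt h).$$

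By (3), $q_k-q_{k-1}=-\frac13\langle\xi,V^{(k)}\rangle$. On edges $13$ and $23$ we have $V_e^{(k)}=\|V_e^{(k)}\|Z_e^{(k)}/\lambda_k$. Hence

$$|q_k-q_{k-1}|\le C\sqrt h\,(|q_k|+\sqrt h).$$

Over $O(h^{-1/2})$ steps, $|q_k|+\sqrt h$ can therefore decrease by at most a constant factor. So throughout the window,

$$\|Z_{13}^{(k)}-Z_{23}^{(k)}\|\gtrsim h^{1/4},\qquad\|Z_{13}^{(k)}+Z_{23}^{(k)}\|\le2\lambda_k-c\sqrt h.\tag{17}$$

The second inequality follows from the first by the parallelogram law. The first, together with (15), proves the dual lower bound.

**Step 3: one iterate is far from the whole primal path.** Apply (9) to the states at indices $k+1$ and $k$. Then $\tilde Y=R^{(k)}$ and $\tilde Y+\tilde R=R^{(k+1)}$.

Since $V^{(k)}$ is normal to $\lambda_{k+1}B$ at $tZ^{(k)}$, monotonicity gives $\langle\tilde V,\tilde Z\rangle\ge-Ch\|\tilde V\|$. Using $\tilde V=D\tilde U-\tilde R$, we obtain

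$$c\|V^{(k+1)}-V^{(k)}\|^2\le\|R^{(k)}\|^2-\|R^{(k+1)}\|^2+Ch^2.$$

Sum this over the steps inside $[\lambda_+,\lambda_++\sqrt h]$. Their number is of order $h^{-1/2}$, and the right sides sum to $O(h)$. So some index $k$ in this range has $\|V^{(k)}-V^{(k-1)}\|\lesssim h^{3/4}$. For this index, (8) gives

$$U^{(k)}=X-D^TZ^{(k)}-D^T(V^{(k)}-V^{(k-1)})=X-D^TZ^{(k)}+O(h^{3/4}).\tag{18}$$

Let $\hat U_\lambda$ be a point of the exact path nearest to $U^{(k)}$, and put $\eta=\|U^{(k)}-\hat U_\lambda\|+h^{3/4}$. Since $\psi$ is strictly decreasing on $[0,\Lambda]$, we have $\lambda\to\lambda_+$ as $h\to0$.

Row 4 of (18) gives $\|Z_{41}^{(k)}-(\hat Z_\lambda)_{41}\|\lesssim\eta$. These two vectors have norms $9\lambda_k$ and $9\lambda$, so $|\lambda-\lambda_k|\lesssim\eta$. Hence $\|U^{(k)}-\hat U_{\lambda_k}\|\lesssim\eta$.

Row 3 of (18), together with (15), now gives

$$\|Z_{13}^{(k)}+Z_{23}^{(k)}\|\ge2\lambda_k-C\eta.$$

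Comparing with (17) yields $\eta\gtrsim\sqrt h$, and so $d_H^U\gtrsim\sqrt h$. Theorem 1 supplies both matching upper bounds. ∎

## C Proof of Theorem 3

Suppose a pass at level $g\le\sqrt h$ has mesh $O(g)$ and satisfies

$$\max_k\|V^{(k)}-\hat V_{\lambda_k}\|\le Cg.\tag{19}$$

By Lemma 1, every unfused edge has $\|(\hat V_\lambda)_e\|\gtrsim\delta(\lambda)$. Since $\ell\to\infty$, it follows that $I_k=I(\lambda_k)$ whenever $\delta(\lambda_k)\ge C'\ell g$. The set $I(\lambda)$ is constant between events and changes at each of them, and $\ell g\to0$. So the marks of this pass are within Hausdorff distance $O(\ell g)$ of the set of events.

The first pass satisfies (19) by Proposition 1. Suppose the pass at level $2g$ does. For small $h$, its marks are then within Hausdorff distance $\ell^2g$ of the events. So the grid (5) is graded with mesh $g$, and Proposition 1 gives (19) at level $g$, along with the same bound for $U^{(k)}$. The constant in Proposition 1 is uniform over graded grids, so it does not grow from pass to pass. The last pass has $h/2<g\le h$, which proves the error bound.

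Next we count steps. The first pass takes $O(1/h)$ of them. In a later pass, the steps within distance $4\ell^2g$ of an event have length at least $g^2$, so there are $O(\ell^2/g)$ of these. All other steps have length at least $g\,\delta(\lambda_k)/2$, so there are $O(g^{-1}\log(1/g))$ of those. Summing over the halving levels gives $O(h^{-1}\log(1/h))$.

In the last pass, $I_k$ is correct outside intervals of length $O(\ell h)$ around the events. A stretch contained in one of these intervals is too short to be reported. Every other maximal stretch contains all grid points of exactly one of the complementary intervals, whose lengths are bounded below. It is therefore reported with the correct fused set, and its ends are accurate to $O(\ell h)$.

Finally, for an agglomerative path, ordinary CARP satisfies (19) with $g=h$, so the same argument applies. ∎
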